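\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ram}{\operatorname{Ram}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{\textbf{A Ramsey-Type Law for Epidemic Containment by Bayesian Persuasion on Heterogeneous Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public signals about an epidemic change how much effort individuals are willing to make to stay safe. We ask how large this effort must be for the epidemic to be contained, in the sense that its reproduction number on the contact network is at most one. We work in the networked public goods model of Pathak and Kulkarni, with identical individuals whose probability of being safe tends to one and has absolute risk aversion between two positive constants. For a government that can select the equilibrium, we determine the worst-case answer, up to constant factors, for networks of any given clique number and large maximum degree $\Delta$. With bounded clique number it is $\Theta(\log\log\Delta)$. Under adversarial equilibrium selection it is $\Theta(\log\Delta)$. More generally, on every class of networks closed under taking induced subgraphs and joining networks by an edge, the worst-case effort under favourable selection has the order of the logarithm of a local Ramsey parameter. The upper bound comes from a single specialized equilibrium, which does not depend on beliefs or utilities and can be found by a randomized algorithm in polynomial time. The lower bound holds for all Nash equilibria. We also find the optimal public signal for containment, and an exaggeration policy that works across a whole class of networks whenever individuals can be persuaded to make the required effort.
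\end{abstract}

\section{Introduction}\label{sec:intro}

During an epidemic, governments use announcements and mobile applications to shape what the public believes about the level of infection. Pathak and Kulkarni \cite{PK} model this as Bayesian persuasion of a society that plays a public goods game on its contact network. A signal changes the \emph{unilateral effort} $e^*$, which is the effort that an isolated individual would make. The network then decides who makes this effort and who free-rides. They study the optimal signals for two objectives, the aggregate effort and the average probability of being safe.

Both objectives add up individual outcomes. Whether an infection spreads depends on something else, namely how the poorly protected individuals are connected to one another. An equilibrium can maximize the aggregate effort and still leave a hub and all its contacts exposed. In this paper, we \emph{determine how much effort a government must induce for the epidemic to be contained in equilibrium.} We use the usual criterion for containment, that the reproduction number be at most one.

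There are two reasons to expect a discouraging answer. The first is heterogeneity. If everyone has the same protection, the reproduction number is proportional to the spectral radius of the network, which is at least $\sqrt\Delta$ when the maximum degree is $\Delta$. Even if risk falls exponentially with effort, containment then needs effort of order $\log\Delta$. The second is free-riding. In every equilibrium, anyone who makes an effort has exactly the protection of an isolated individual. These individuals remain vulnerable however the efforts are arranged.

Our first main finding is that the vulnerable individuals can be kept apart. Suppose that the absolute risk aversion of the benefit function lies between two positive constants, so that risk falls exponentially. We construct one equilibrium in which, once $e^*$ is large enough, the spectral radius is replaced by a fixed power of a local parameter, the \emph{crowding number} $\kappa$. On networks with bounded clique number, $\kappa$ is at most polylogarithmic in $\Delta$. Hence a unilateral effort of order $\log\log\Delta$ suffices on every such network, with no assumption of regularity, randomness or local tree structure. The equilibrium can be found in randomized polynomial time.

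Our second main finding is a matching lower bound. On every class of networks closed under two simple operations, the worst-case effort needed in the best equilibrium has order $\log\kappa$. For clique number at most $\omega$, where $2\le\omega\le\Delta$ and $\Delta$ is large, this order is
\begin{equation}\label{eq:Lambda}
\Lambda(\omega,\Delta):=
\begin{cases}
\omega\Big(1+\ln\dfrac{\ln\Delta}{\omega^2}\Big), & \omega^2\le\ln\Delta,\\[2ex]
\sqrt{\ln\Delta\,\Big(1+\ln\dfrac{\omega^2}{\ln\Delta}\Big)}, & \omega^2\ge\ln\Delta.
\end{cases}
\end{equation}
The implied constants depend only on the benefit functions. If the worst equilibrium is played, the order is $\log\Delta$ on each of these classes. So for bounded clique number there is an exponential gap between an optimistic and a pessimistic government. Finally, we translate these thresholds into signaling policies.

\subsection{Related works}

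The game among individuals is due to Bramoull\'e and Kranton \cite{BK}. Pandit and Kulkarni \cite{PaK} identify its equilibria of maximum weighted effort. The work closest to ours is \cite{PK}, which adds Bayesian persuasion \cite{KG} to this game. We keep its payoffs, signals and government attitudes, and replace its objectives by containment. Persuasion during epidemics is also studied in \cite{dV,SAJ,HSM}, in population models with no contact graph.

The spectral criterion goes back to \cite{DHM}. Its consequences for heterogeneous networks are developed in \cite{PSV,GMT}. In the inoculation games of \cite{ACY,SAV}, the second of which also uses a spectral criterion, individuals make a binary choice and those who pay become immune. Here protection is partial, and those who pay are the least protected. To our knowledge, the effort needed for containment in the game of \cite{BK} has not been studied before.

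Our construction is related to the study of independent sets in graphs without large cliques. Shearer \cite{Sh}, Alon \cite{Al}, and Bansal, Gupta and Guruganesh \cite{BGG} find independent sets larger than the greedy bound by a factor that is essentially $\ln\Delta/\ln\kappa$. For fixed clique number, the factor was recently raised to order $\ln\Delta$ \cite{OA}. These results bound the size of the set, and hence only the average protection. Containment needs control of how the weakly dominated vertices are linked, at every vertex and every level of domination. Our lower bound shows that the improvement in \cite{OA} has no analogue for containment.

We borrow two ideas from this literature. One is the dichotomy in \cite{Sh,Al} that a neighbourhood has either few available vertices or many independent sets, together with the sampling argument used to count such sets in \cite{BGG}. The other is the analysis of local search by Moser and Tardos \cite{MT} and Achlioptas and Iliopoulos \cite{AI}, applied to colouring in \cite{Mo,DKPS}. The property in Theorem \ref{th:struc}, the repair step that achieves it, and the matching lower bound are, as far as we know, new.

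\subsection{Organization of the paper}
Section \ref{sec:prelim} collects the known results that we use, and Section \ref{sec:model} formulates the containment problem. Section \ref{sec:results} states and illustrates our results. Section \ref{sec:disc} discusses their implications and limits. The proofs are in Appendix \ref{sec:proofs}.

\section{Preliminaries and notation}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices, adjacency matrix $A$ and maximum degree $\Delta\ge2$. The set of neighbours of $k$ is $N_k$, and $\alpha(G)$ is the independence number. For $S\subseteq V$, we call $\sigma_S(k):=|N_k\cap S|$ the \emph{cover} of $k$.

\subsection{Public goods game on networks}

Individual $k$ chooses an effort $x_k\ge0$. Its neighbourhood effort is $\cE_k(x):=x_k+\sum_{j\in N_k}x_j$ and its utility is $b(\cE_k(x))-cx_k$, with $b$ increasing and strictly concave. Suppose that $b'(e^*)=c$ for some $e^*>0$. The Nash equilibria are then the profiles $e^*y$ with $y$ in the compact set
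\[
Y(G):=\{y\ge0:\ \cE_k(y)\ge1\text{ for all }k,\text{ with equality whenever }y_k>0\}
\]
\cite{BK}. The indicator $\mathbf 1_S$ of a maximal independent set $S$ belongs to $Y(G)$ and gives a \emph{specialized} equilibrium. Pandit and Kulkarni \cite{PaK} show that
\begin{equation}\label{eq:PaK}
\sum_k y_k\le\alpha(G)\qquad\text{for all }y\in Y(G).
\end{equation}

\subsection{Bayesian persuasion}

With two states, a public signaling policy induces a distribution of posterior beliefs whose mean is the prior, and every finitely supported distribution with this mean can be induced. If the sender gets $v(\mu)$ at the posterior $\mu$, its optimal value is the concave closure of $v$ at the prior \cite{KG}.

\subsection{Ramsey numbers}

Let $\Ram(s,t)$ be the least $r$ such that every graph on $r$ vertices has a clique of size $s$ or an independent set of size $t$. Erd\H{o}s and Szekeres \cite{ES} proved that $\Ram(s,t)\le\binom{s+t-2}{s-1}\le t^{s-1}$. Brada\v{c} \cite{Br} proved that $\Ram(s,t)=t^{s-1+o(1)}$ as $t\to\infty$, for every fixed $s\ge3$. We use the latter result only in part 3 of Corollary \ref{cor:classes}.

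\section{Model}\label{sec:model}

\subsection{Setting}

As in \cite{PK}, the infection level $\iota\in\{h,l\}$ is high with prior probability $\mu_0\in(0,1)$. The benefit $b(z;\iota)\in[0,1]$ is the probability of being safe at neighbourhood effort $z$, and $b(z;h)<b(z;l)$. We write
\[
q(z;\iota):=1-b(z;\iota),\qquad q_0:=q(0;l).
\]
The government commits to a public signaling policy. When the signal leads to the belief $\mu$ that the level is high, individuals play the public goods game with benefit $\mu b(\cdot;h)+(1-\mu)b(\cdot;l)$. Its unilateral effort is $e^*(\mu)$, and its equilibria are the profiles $e^*(\mu)y$ with $y\in Y(G)$.

\subsection{Containment as the government's objective}

We let the infection travel along the edges. Every individual is exposed once from outside the network, and this is the risk that enters its utility. Every individual who becomes infected then exposes each of its neighbours once. An exposure of $k$ causes infection with probability $q_k:=q(\cE_k(x);\iota)$, independently of all other exposures. Let $Q:=\operatorname{diag}(q_k)$. The \emph{reproduction number} $R(x;\iota)$ is the spectral radius of the next-generation matrix $QA$. We say that the epidemic is \emph{contained} if $R(x;\iota)\le1$.

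The government maximizes the probability of containment. After each signal, an optimistic government counts on the best equilibrium and a pessimistic government on the worst.

\begin{defn}[Containment efforts]
The optimistic and pessimistic containment efforts of $G$ in state $\iota$ are
\begin{align*}
\tau^{\rm o}_\iota(G)&:=\min\{e\ge0: R(ey;\iota)\le1\text{ for some }y\in Y(G)\},\\
\tau^{\rm p}_\iota(G)&:=\min\{e\ge0: R(ey;\iota)\le1\text{ for all }y\in Y(G)\}.
\end{align*}
\end{defn}

Under the assumptions below, $R(ey;\iota)$ is continuous in $(e,y)$ and decreases to zero in $e$, uniformly in $y$. So the minima exist. Also $\tau_l\le\tau_h$ for both attitudes.

\begin{defn}[Dispersion and crowding]
For positive integers $r,m$, the network is \emph{$(r,m)$-dispersed} if any $r$ neighbours of any one individual include $m$ who are pairwise non-adjacent. The \emph{crowding number} $\kappa(G)$ is the least $r\ge2$ for which $G$ is $(r,\lceil\log_r\Delta\rceil)$-dispersed.
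\end{defn}

The defining condition holds for $r=\Delta$, and it is preserved when $r$ increases. Thus $2\le\kappa(G)\le\Delta$. It also forces $\log_\kappa\Delta\le\kappa$, that is, $\kappa^\kappa\ge\Delta$. A network with clique number at most $\omega$ is $(\Ram(\omega,m),m)$-dispersed for every $m$, because its neighbourhoods contain no clique of size $\omega$.

\section{Results}\label{sec:results}

We make two assumptions throughout. The first combines the two assumptions of \cite{PK}.

\begin{assume}
The unilateral effort $e^*(\mu)$ is positive and increasing in $\mu\in[0,1]$.
\end{assume}

\begin{assume}\label{as:risk}
Each $b(\cdot;\iota)$ is twice continuously differentiable, has $b'>0$, and tends to $1$. Its absolute risk aversion satisfies $\gamma\le-b''/b'\le\Gamma$ for constants $0<\gamma\le\Gamma$.
\end{assume}

The exponential benefit functions in the examples of \cite{PK} have $\gamma=\Gamma=1$.

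\subsection{Structural characterization of the containment effort}

\begin{theorem}[An equilibrium that separates the vulnerable]\label{th:struc}
Let $G$ be $(r,m)$-dispersed and put $K:=50\,r\,\Delta^{6/m}$. There is a maximal independent set $S$, depending only on $G$, $r$ and $m$, with the following properties.
\begin{enumerate}
\item (Separation) For every $j\ge1$, each individual with cover at most $m$ has at most $K^{j+1}$ neighbours with cover at most $j$.
\item (Reproduction number) In both states and for every $e\ge\gamma^{-1}\ln(2K)$,
\[
R(e\mathbf 1_S;\iota)\le 3K^2\cdot q(e;\iota).
\]
In particular, $\tau^{\rm o}_\iota(G)\le\gamma^{-1}\ln(3K^2)$.
\end{enumerate}
Moreover, a randomized algorithm that is given only $G$ runs in time $n\Delta^{O(1)}$ and, with probability at least $1-2^{-n}$, returns a maximal independent set satisfying 1 and 2 for some $m$ and some $K\le50\,\kappa(G)^7$.
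\end{theorem}

Like the decomposition in \cite{PK}, the bound in part 2 is a product of a network term and a utility term. Part 1 explains it. Each further unit of cover allows $K$ times as many such neighbours, but it also divides their risk by $\exp(\gamma e)$.

To prove part 1, we repair violations one at a time. If $v$ has too many weakly covered neighbours, we try to turn $m$ of them into contributors, which displaces at most $j$ old contributors each. This can be done in many ways and undone in few, unless a displacement leaves a large set of individuals uncovered. In that case we recruit $m$ contributors from the large set instead, which can again be done in many more ways than it can be undone. As there are at most $2^n$ independent sets, the repairs cannot go on for long.

Next we show that the crowding number is the right parameter. Call a nonempty class $\cG$ of graphs \emph{closed} if it is closed under taking nonempty induced subgraphs and under joining two disjoint members by a single edge. Examples are forests, planar graphs, and graphs with clique number or chromatic number at most a given integer $\ge2$. Let $\kappa(\cG,\Delta)$, $\tau^{\rm o}_\iota(\cG,\Delta)$ and $\tau^{\rm p}_\iota(\cG,\Delta)$ be the suprema of the corresponding quantities over members of $\cG$ with maximum degree between $2$ and $\Delta$.

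\begin{theorem}[Worst-case containment effort]\label{th:tight}
Let $\cG$ be a closed class, let $\Delta\ge2$ and put $\kappa:=\kappa(\cG,\Delta)$. In both states:
\begin{enumerate}
\item (Optimistic government)
\[
\frac{\ln(\kappa-1)+2\ln q_0}{3\Gamma}\ \le\ \tau^{\rm o}_\iota(\cG,\Delta)\ \le\ \frac{14\ln\kappa+9}{\gamma}.
\]
One network in $\cG$ gives the lower bound for both states.
\item (Pessimistic government)
\[
\frac{\ln\Delta+2\ln q_0}{2\Gamma}\ \le\ \tau^{\rm p}_\iota(\cG,\Delta)\ \le\ \frac{\ln\Delta}{\gamma}.
\]
\end{enumerate}
\end{theorem}

The lower bound in part 1 rests on a dilemma. Join a hub to $\Delta$ individuals, each of whom has a crowded circle of further contacts. If one of these individuals contributes, its whole circle is left with minimal protection. If none contributes, then none is well protected, because a crowded circle supplies little effort. The hub then spreads the infection.

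Since $\kappa^\kappa\ge\Delta$, part 1 gives $\tau^{\rm o}_\iota(\cG,\Delta)=\Theta(\ln\kappa)$ for large $\Delta$. Both the constants and the meaning of ``large'' depend only on $\gamma$, $\Gamma$ and $q_0$.

\begin{corollary}[Explicit containment efforts]\label{cor:classes}
Fix the benefit functions and let $\Delta$ be sufficiently large. The optimistic containment effort $\tau^{\rm o}_\iota(\cG,\Delta)$ is as follows.
\begin{enumerate}
\item For clique number at most $\omega$, it is $\Theta(\Lambda(\omega,\Delta))$, uniformly over $2\le\omega\le\Delta$, with $\Lambda$ as in \eqref{eq:Lambda}.
\item For chromatic number at most $\chi$, it is $\Theta(\ln\chi+\ln\ln\Delta)$, uniformly over $2\le\chi\le\Delta$. For forests it is $\Theta(\ln\ln\Delta)$.
\item For clique number at most a fixed $\omega\ge2$, as $\Delta\to\infty$,
\[
\frac{\max\{\frac12,\,\omega-2\}-o(1)}{\Gamma}\ \le\ \frac{\tau^{\rm o}_\iota(\cG,\Delta)}{\ln\ln\Delta}\ \le\ \frac{2(\omega-1)+o(1)}{\gamma}.
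\]
\end{enumerate}
\end{corollary}

The individuals in our model ignore the risk of infection through their contacts. In the equilibrium of Theorem \ref{th:struc}, they lose little by doing so. Let $p_k(x;\iota)$ be the probability that $k$ is eventually infected.

\begin{corollary}[Spread of the infection]\label{cor:spread}
Let $S$ and $K$ be as in Theorem \ref{th:struc}, and suppose that $e:=e^*(\mu)\ge\gamma^{-1}\ln(6K^2)$. At the profile $e\mathbf 1_S$, every individual $k$ satisfies
\[
q_k\le p_k\le q_k+6K^2q(e;\iota)^2 .
\]
Moreover, with $\varepsilon=6K^2q(e;h)^2$, this profile is an $\varepsilon$-Nash equilibrium of the game with utilities $1-\mathbb E_{\iota\sim\mu}[p_k(x;\iota)]-cx_k$.
\end{corollary}

\subsection{Optimal signaling policy}

For $\bar\mu\ge\mu_0$, \emph{exaggeration to $\bar\mu$} is the policy that always signals $h$ in state $h$, and signals $h$ in state $l$ with probability $\frac{\mu_0(1-\bar\mu)}{\bar\mu(1-\mu_0)}$. It splits the prior into the posteriors $0$ and $\bar\mu$. Its extreme cases $\bar\mu=\mu_0$ and $\bar\mu=1$ are no disclosure and full disclosure.

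\begin{theorem}[Signaling for containment]\label{th:policy}\leavevmode
\begin{enumerate}
\item (A given network) Fix $G$ and an attitude. Let $\mu_\iota$ be the least belief with $e^*(\mu_\iota)\ge\tau_\iota(G)$, or $\infty$ if there is none. If $\mu_l=\infty$, every policy has value zero. Otherwise, let
\[
B:=\begin{cases}
\{0,\mu_l\}&\text{if }\mu_h=\infty,\\
\{0,\mu_h\}&\text{if }\mu_h\le1\text{ and }(1-\mu_l)\mu_h\le\mu_l,\\
\{0,\mu_l,\mu_h\}&\text{otherwise.}
\end{cases}
\]
If $\mu_0\ge\max B$, no disclosure is optimal. If not, it is optimal to split the prior between two consecutive elements of $B$ that enclose it.
\item (One policy for a whole class) Let $\cG$ be closed and $\kappa=\kappa(\cG,\Delta)$. Suppose that $e^*(\bar\mu)\ge(14\ln\kappa+9)/\gamma$ for some $\bar\mu\in[\mu_0,1]$. On every network in $\cG$ with maximum degree between $2$ and $\Delta$, an optimistic government that exaggerates to $\bar\mu$ contains the epidemic with certainty in state $h$, and with probability at least $\mu_0/\bar\mu$ overall.
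\item (Impossibility) If instead $e^*(1)<(\ln(\kappa-1)+2\ln q_0)/(3\Gamma)$, then on some such network the epidemic is contained with probability zero, under every public policy and in every equilibrium.
\end{enumerate}
\end{theorem}

Part 1 is a direct concavification. The content of parts 2 and 3 comes from Theorem \ref{th:tight}: up to a constant factor in effort, the single number $\kappa$ decides whether persuasion can succeed throughout the class.

\subsection{Illustration of main results}

\begin{example}
Let $b(z;h)=1-H\exp(-z)$ and $b(z;l)=1-L\exp(-z)$ with $c<L<H\le1$, as in \cite{PK}. Then $e^*(1)=\ln(H/c)$. Suppose that the high state is disclosed. On a $\Delta$-regular network, the equilibrium in which everyone makes the same effort has $R=\Delta c$. It contains the epidemic only if the cost of effort is at most $1/\Delta$.

Now suppose that the network consists of disjoint households, each a clique of size at most $s$, and of further contacts that lie in no triangle. It is $(m+s,m)$-dispersed for every $m$. With $m=\lceil\ln\Delta\rceil$ we get $K=O(s+\ln\Delta)$. So the equilibrium of Theorem \ref{th:struc} contains the epidemic for costs up to order $H/(s+\ln\Delta)^{2}$.
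\end{example}

\begin{example}
Take a star with $\Delta$ edges and subdivide each edge once. The centre and the leaves form the unique maximum independent set, both for unit weights and for the weights $|N_k|+1$. These are the two sets that the optimistic government of \cite{PK} selects. In this equilibrium $R\ge\sqrt{\Delta\,q(e;\iota)q(2e;\iota)}$, so containment needs effort of order $\ln\Delta$.

If the $\Delta$ middle vertices contribute instead, there is only one contributor fewer. But now $R\le q(e;\iota)+\sqrt{\Delta\,q(e;\iota)q(\Delta e;\iota)}$, which is below one for all $e\ge2/\gamma$ and all $\Delta$.
\end{example}

\section{Discussion and Conclusion}\label{sec:disc}

\subsection{Policy implications}

A government that wants containment has two tasks, and they can be carried out separately. The signal sets the level of effort, and choosing it by Theorem \ref{th:policy}(2) needs only a bound on crowding. The choice of contributors needs the contact network but no knowledge of beliefs or utilities. The second task matters a great deal. With bounded clique number, it lowers the worst-case effort from order $\log\Delta$ to order $\log\log\Delta$.

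The results also bear on network design. When the equilibrium can be selected, the required effort grows very slowly with the number of contacts. For $\omega$ well below $\sqrt{\ln\Delta}$, it grows almost linearly with the size $\omega$ of the largest group whose members all meet one another.

\subsection{Scope of the results}

Theorem \ref{th:tight} is sharp for the worst network in a class, and a particular network may need much less effort. Its lower bound concerns the reproduction number, and does not assert that a positive fraction of the society becomes infected. Our constants are large, so the gain over the trivial bound $R\le\Delta q(e;\iota)$ is asymptotic. Even when $\gamma=\Gamma$, the leading constants in Corollary \ref{cor:classes}(3) differ by a factor between $2$ and $4$, and we have not closed this gap. The proofs also use that individuals are identical and that risk decays exponentially.

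\subsection{Conclusions}

We determined, up to constant factors, the worst-case effort that persuasion must induce to contain an epidemic in the networked public goods model, when risk aversion is bounded above and below. Under favourable equilibrium selection this effort is governed by Ramsey numbers, and under adversarial selection by the maximum degree. It remains open whether a bounded effort can rule out outbreaks of linear size on all triangle-free networks, and how the thresholds change when individuals differ in their costs.

\appendix
\section{Analysis and proofs of results}\label{sec:proofs}

\subsection{Preliminary analysis}

We drop the state from the notation when it is fixed. Assumption \ref{as:risk} gives $\exp(-\Gamma s)b'(z)\le b'(z+s)\le\exp(-\gamma s)b'(z)$ for $z,s\ge0$. Integrating from $z$ to infinity,
\begin{equation}\label{eq:decay}
\exp(-\Gamma s)\,q(z)\le q(z+s)\le\exp(-\gamma s)\,q(z).
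\end{equation}
In particular, $q_0\exp(-\Gamma z)\le q(z)\le\exp(-\gamma z)$ in both states. The matrix $QA$ is similar to the symmetric matrix $Q^{1/2}AQ^{1/2}$. Its spectral radius does not increase if we lower entries or pass to a principal submatrix.

Now let $G$ be $(r,m)$-dispersed and $K=50r\Delta^{6/m}$. Given an independent set $S$ and an integer $j\ge1$, call $v$ \emph{flawed at level $j$} if $\sigma_S(v)\le m$ and more than $K^{j+1}$ neighbours of $v$ have cover at most $j$. Call $v$ \emph{flawed} if it is flawed at some level. Whether $v$ is flawed depends only on the part of $S$ within distance $2$ of $v$.

A flaw at level $j$ forces $K^{j+1}<\Delta$. Since $K>\Delta^{6/m}$, this gives $6(j+1)<m$. It also gives $r<\Delta$, so some vertex has $r$ neighbours, and hence $m\le r$. Whenever a flaw at level $j$ exists, we therefore have
\begin{equation}\label{eq:range}
K^{j}<\Delta,\qquad j<m,\qquad 13\le m\le r.
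\end{equation}

\paragraph{Drawing.} Let $X$ be a set of at least $r$ neighbours of one vertex. To \emph{draw from $X$}, choose a uniformly random $r$-subset of $X$, select an independent $m$-subset of it by a fixed rule, and list this subset in uniformly random order. Any $t$ given vertices all lie in the random $r$-subset with probability at most $(r/|X|)^t$. Also $m(m-1)\cdots(m-t+1)\ge(m!)^{t/m}\ge(m/3)^t$ for $t\le m$. Hence
\begin{align}
\Pr[\text{the drawn set is a given set}]&\le(r/|X|)^m,\label{eq:set}\\
\Pr[\text{the list begins with given }u_1,\dots,u_t]&\le\big(3r/(m|X|)\big)^t.\label{eq:list}
\end{align}

\paragraph{Repairing.} Let $v$ be flawed in $S_0$, and let $j$ be the least level at which it is flawed. Put
\[
X:=\{u\in N_v\setminus S_0:\sigma_{S_0}(u)\le j\}.
\]
Then $|X|\ge K^{j+1}-m\ge K^{j+1}/2\ge r$. Draw $u_1,\dots,u_m$ from $X$. For $t=1,\dots,m$, define
\[
T_t:=S_{t-1}\setminus N_{u_t},\qquad F_t:=\{w\in N_{u_t}: w\text{ has no neighbour in }T_t\},
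\]
and take one of two steps.
\begin{itemize}
\item \emph{Swap.} If $|F_t|+1\le K$, put $S_t:=T_t\cup\{u_t\}$ and continue.
\item \emph{Exit.} Otherwise $|F_t|\ge r$. Draw a set $Z$ from $F_t$, return $T_t\cup Z$ and stop.
\end{itemize}
If all $m$ steps are swaps, return $S_m$. The returned set is independent, and it differs from $S_0$ only within distance $2$ of $v$.

Let $P_v(S,S')$ be the probability that repairing $v$ in $S$ returns $S'$. Put $P_v(S,S'):=0$ if $v$ is not flawed in $S$.

\begin{lemma}[Repairs are spread out]\label{lem:repair}
For every vertex $v$ and every independent set $S'$,
\[
\sum_S P_v(S,S')\le\frac{1}{100\,\Delta^4}.
\]
\end{lemma}

\begin{proof}
We may assume that $v$ is flawed in some independent set. Fix a level $j$ that occurs, so that \eqref{eq:range} holds. We bound the contribution of the sets $S_0$ whose repair uses level $j$.

We first describe the information lost in a step. Let $W_t:=S_{t-1}\cap N_{u_t}$, so that $S_{t-1}=T_t\cup W_t$. Since $S_{t-1}$ is independent, $W_t\subseteq F_t$. The earlier vertices $u_1,\dots,u_{t-1}$ are not adjacent to $u_t$, so $|W_t|\le\sigma_{S_0}(u_t)\le j$. The pair $(T_t,u_t)$ determines $F_t$. Therefore
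\begin{equation}\label{eq:back}
\text{given }(T_t,u_t),\text{ there are at most }(|F_t|+1)^j\text{ possibilities for }S_{t-1}.
\end{equation}

A \emph{$t$-history} is a tuple $(S_0;u_1,\dots,u_t)$ that can occur in a repair at level $j$ whose first $t$ steps are swaps. It determines $S_t$, and we say that it ends at $S_t$. Its \emph{weight} is the probability, given $S_0$, that the list begins with $u_1,\dots,u_t$. By \eqref{eq:list}, the weight is at most $\big(6r/(mK^{j+1})\big)^t$.

We count the $t$-histories that end at a given set by working backwards. Suppose that $S_i$ is known. The vertex $u_i$ lies in $S_i\cap N_v$, which has at most $m+i\le2m$ elements. Since $u_i\notin S_{i-1}$, we have $T_i=S_i\setminus\{u_i\}$. As the step was a swap, \eqref{eq:back} leaves at most $K^j$ possibilities for $S_{i-1}$. So at most $(2mK^j)^t$ histories end at a given set, and their total weight is at most
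\begin{equation}\label{eq:beta}
(12r/K)^t\le\beta^t,\qquad\text{where }\beta:=\tfrac14\Delta^{-6/m}.
\end{equation}
In particular, repairs with no exit contribute at most $\beta^m=4^{-m}\Delta^{-6}$.

Now consider repairs that exit at step $t$ and return $S'$. There are at most $\Delta$ possibilities for $u_t$. Given $u_t$, we recover $T_t=S'\setminus N_{u_t}$ and $Z=S'\cap N_{u_t}$. We thus also know $f:=|F_t|$, and $f+1>K$. By \eqref{eq:back}, there are at most $(f+1)^j$ possibilities for $S_{t-1}$. By \eqref{eq:beta}, the $(t-1)$-histories ending at each of them have total weight at most $\beta^{t-1}$. By \eqref{eq:set}, the set $Z$ is then drawn with probability at most $(r/f)^m\le(2r/(f+1))^m$. Since $j<m$ and $K^j<\Delta$,
\[
(f+1)^{j}\Big(\frac{2r}{f+1}\Big)^m\le K^j\Big(\frac{2r}{K}\Big)^m\le25^{-m}\Delta^{-5}.
\]
So exits at step $t$ contribute at most $\beta^{t-1}25^{-m}\Delta^{-4}$.

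Summing over $t$, level $j$ contributes at most
\[
4^{-m}\Delta^{-6}+\tfrac43\,25^{-m}\Delta^{-4}\le2\cdot4^{-m}\Delta^{-4}.
\]
There are fewer than $m$ levels, and $2m4^{-m}\le1/100$ for $m\ge13$.
\end{proof}

\subsection{Proof of Theorem \ref{th:struc}}

\paragraph{Part 1.} Start with $S=\emptyset$ and a queue containing all vertices in a fixed order. Repeatedly remove the first vertex $v$ of the queue. If $v$ is flawed, repair it, and append all vertices within distance $4$ of $v$, including $v$, in the fixed order. A repair at $v$ cannot change whether any other vertex outside this list is flawed. So every flawed vertex is always in the queue, and there are no flaws when the queue is empty.

We bound the probability that $n$ repairs take place. Each repair appends at most $1+\Delta+\dots+\Delta^4\le2\Delta^4-1$ vertices. Hence the first $n$ repairs occur among the first $2\Delta^4n$ removals. The positions of these $n$ removals determine the evolution of the queue, and therefore the repaired vertices $v_1,\dots,v_n$. So the number of possible sequences $(v_1,\dots,v_n)$ is at most
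\[
\binom{2\Delta^4n}{n}\le(6\Delta^4)^n.
\]
A given sequence occurs with probability at most
\[
\sum_{I_1,\dots,I_n}P_{v_1}(\emptyset,I_1)P_{v_2}(I_1,I_2)\cdots P_{v_n}(I_{n-1},I_n),
\]
where the $I_i$ range over independent sets. Fix $I_n$ and apply Lemma \ref{lem:repair} $n$ times, starting with the first factor. The sum over $I_1,\dots,I_{n-1}$ is then at most $(100\Delta^4)^{-n}$. There are at most $2^n$ choices of $I_n$. Thus $n$ repairs take place with probability at most $(12/100)^n\le2^{-n}$.

In particular, there is an independent set with no flaws. Extend it to a maximal independent set $S$. Covers can only increase, so no flaw appears. This proves part 1.

\paragraph{Part 2.} We use only part 1, the maximality of $S$, and the inequality $\Delta\le K^{m/6}$. Put $\nu_k:=\max\{1,\sigma_S(k)\}$, so that $\cE_k(e\mathbf 1_S)=\nu_ke$. Let
\[
\theta:=\frac1{2K},\qquad g:=\frac{m-1}{2},\qquad w_k:=\theta^{\min\{\nu_k-1,\,g\}}\in(0,1].
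\]
Since $\exp(-\gamma e)\le\theta$, \eqref{eq:decay} gives
\begin{equation}\label{eq:qw}
q_k\le q(e)\,\theta^{\nu_k-1}\le q(e)\,w_k.
\end{equation}
Note also that $\Delta\le K^{g+1}$.

Suppose first that $\sigma_S(k)\le m$. At most $K^{j+1}$ neighbours $u$ of $k$ have $\nu_u=j$, and $w_u\le\theta^{\nu_u-1}+\theta^g$. Hence
\[
(Aw)_k\le\sum_{j\ge1}K^{j+1}\theta^{j-1}+\Delta\theta^g\le2K^2+K\le3K^2.
\]
Suppose next that $\sigma_S(k)>m$. Then $w_k=\theta^g$ and $q_k\le q(e)\theta^m=q(e)w_k\theta^{g+1}$, while $(Aw)_k\le\Delta\le\theta^{-(g+1)}$. In both cases,
\begin{equation}\label{eq:test}
(QAw)_k\le3K^2q(e)\,w_k.
\end{equation}
As $w$ is positive and $QA$ is non-negative, the spectral radius of $QA$ is at most $3K^2q(e)$. This is at most one when $e\ge\gamma^{-1}\ln(3K^2)$, which proves part 2.

\paragraph{The algorithm.} Try $r=2,3,\dots,\Delta$ in turn, with $m=\lceil\log_r\Delta\rceil$, skipping the values for which $m>r$. For each $r$, run the procedure of part 1. Abandon the run if it reaches $n$ repairs, or if a sampled $r$-set contains no independent $m$-set. Stop at the first run that empties its queue, and extend its set to a maximal one. This set satisfies parts 1 and 2 with $K=50r\Delta^{6/m}\le50r^7$.

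The run with $r=\kappa(G)$, if it is reached, succeeds with probability at least $1-2^{-n}$. A draw can be made by inspecting $\binom rm\le r^m\le r\Delta\le\Delta^2$ subsets. Each run makes at most $2\Delta^4n$ removals, and each removal takes time $\Delta^{O(1)}$. \qed

\subsubsection{Proof of Corollary \ref{cor:spread}}

The outside exposure gives $p_k\ge q_k$ at every profile. If $k$ is infected, there is a path $k_0,k_1,\dots,k_t=k$ of distinct vertices such that the outside exposure of $k_0$ succeeds and so does each exposure along the path. This has probability $q_{k_0}\cdots q_{k_t}$. Let $\mathbf q$ be the vector $(q_k)$ and let $\rho:=3K^2q(e)\le1/2$. A union bound, \eqref{eq:qw} and \eqref{eq:test} give
\[
p_k-q_k\le\sum_{t\ge1}\big((QA)^t\mathbf q\big)_k\le q(e)\,w_k\sum_{t\ge1}\rho^t\le2\rho\,q(e)=6K^2q(e)^2.
\]
Thus the new utility never exceeds the original one, and at $e\mathbf 1_S$ it is lower by at most $\varepsilon$. Since $e\mathbf 1_S$ is a Nash equilibrium for the original utilities, no deviation gains more than $\varepsilon$. \qed

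\subsection{Proof of Theorem \ref{th:tight}}

Let $F$ be a graph on $s$ vertices, where $1\le s<D$ for an integer $D$. Let $F^+$ be obtained from $F$ by adding an \emph{apex} adjacent to all its vertices. Let $W(F,D)$ consist of $D$ disjoint copies of $F^+$ and a \emph{hub} adjacent to the $D$ apexes. This network has maximum degree $D$. It belongs to every closed class that contains $F^+$.

\begin{lemma}[Containment effort of the hub network]\label{lem:hub}
Let $\alpha=\alpha(F)$ and let $\lambda$ be the spectral radius of $F^+$. Then $\lambda\ge\max\{\sqrt s,\ s/\alpha-1\}$, and in both states
\[
\Gamma\,\tau^{\rm o}_\iota(W(F,D))\ge\min\Big\{\ln\lambda+\ln q_0,\ \frac{\ln D+2\ln q_0}{\alpha+2}\Big\}.
\]
\end{lemma}

\begin{proof}
The graph $F^+$ contains a star with $s$ edges. By Tur\'an's theorem, $F$ has average degree at least $s/\alpha-1$. These two facts give the bound on $\lambda$. Now take any $y\in Y(W(F,D))$ and $e\ge0$.

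Suppose that $y_u>0$ for some apex $u$. Then $\cE_u(y)=1$. Every vertex $k$ in the same copy of $F^+$ has $N_k\cup\{k\}\subseteq N_u\cup\{u\}$, so $\cE_k(y)\le1$. Restricting to this copy,
\[
R(ey)\ge\lambda\,q(e)\ge\lambda\,q_0\exp(-\Gamma e).
\]

Suppose instead that $y$ vanishes on all apexes. Then the hub has effort $1$ and neighbourhood effort $1$. The restriction of $y$ to each copy of $F$ lies in $Y(F)$, so its sum is at most $\alpha$ by \eqref{eq:PaK}. Hence every apex has neighbourhood effort at most $\alpha+1$. Restricting to the hub and the apexes,
\[
R(ey)\ge\sqrt{D\,q(e)\,q((\alpha+1)e)}\ge q_0\sqrt D\,\exp\big(-\Gamma(\alpha+2)e/2\big).
\]
In either case, $R(ey)\le1$ implies the stated bound on $\Gamma e$.
\end{proof}

\paragraph{Part 1.} Apply Theorem \ref{th:struc} with $r=\kappa(G)$ and $m=\lceil\log_r\Delta(G)\rceil$, where $\Delta(G)$ is the maximum degree of $G$. Then $K\le50\kappa^7$ and $\ln(3K^2)\le14\ln\kappa+9$. This is the upper bound.

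For the lower bound, put $s:=\kappa-1$. We may assume that $\ln s+2\ln q_0>0$, so that $s\ge2$. Choose $G\in\cG$ with $\kappa(G)=\kappa$ and maximum degree $D\le\Delta$. Then $s<D$. By the minimality of $\kappa(G)$, some vertex has $s$ neighbours that induce a graph $F$ with $\alpha:=\alpha(F)<\log_sD$. The graph $F^+$ is an induced subgraph of $G$, so $W(F,D)\in\cG$. Since $\ln D>\alpha\ln s$, $\alpha\ge1$ and $\ln q_0\le0$, Lemma \ref{lem:hub} gives
\[
\Gamma\,\tau^{\rm o}_\iota(W(F,D))\ge\min\Big\{\frac{\ln s+2\ln q_0}{2},\ \frac{\alpha\ln s+2\ln q_0}{\alpha+2}\Big\}\ge\frac{\ln s+2\ln q_0}{3}.
\]

\paragraph{Part 2.} Every $y\in Y(G)$ has $\cE_k(y)\ge1$ for all $k$. Hence $R(ey)\le\Delta q(e)\le\Delta\exp(-\gamma e)$, which gives the upper bound. Every closed class contains the star with $\Delta$ edges. When only its centre contributes, $R=\sqrt\Delta\,q(e)\ge q_0\sqrt\Delta\exp(-\Gamma e)$, which gives the lower bound. \qed

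\subsubsection{Proof of Corollary \ref{cor:classes}}

Write $\ell:=\ln\Delta$. For parts 1 and 2, by Theorem \ref{th:tight} it is enough to estimate $\ln\kappa(\cG,\Delta)$ up to absolute constants.

\paragraph{Part 1.} For reals $0<s\le t$, let $\varphi(s,t)=\varphi(t,s):=s(1+\ln(t/s))$. This function is continuous and increasing in each argument. For fixed $\omega$, the ratio $\varphi(\omega,t)/t$ is decreasing in $t$. We need the classical estimate
\begin{equation}\label{eq:ram}
\varphi(s,t)/24<\ln\Ram(s,t)\le2\varphi(s,t)\qquad\text{for integers }s,t\ge2,
\end{equation}
and we recall its proof. By symmetry, take $s\le t$, and write $\varphi=\varphi(s,t)$. The upper bound follows from $\Ram(s,t)\le\binom{s+t}{s}$. For the lower bound, take a random graph on $\lfloor\exp(\varphi/24)\rfloor$ vertices with edge probability $p=\exp(-1)\sqrt{s/t}$. We have
\[
\frac{s-1}{2}\ln\frac1p\ge\frac\varphi8,\qquad \frac{p(t-1)}{2}\ge\frac{s\sqrt{t/s}}{4\exp(1)}\ge\frac{\varphi}{22}.
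\]
So the expected numbers of $s$-cliques and of independent $t$-sets are less than $1/s!$ and $1/t!$. Some graph therefore has neither, and \eqref{eq:ram} follows.

Let $t^*>0$ solve $t^*\varphi(\omega,t^*)=\ell$, and put $M:=\varphi(\omega,t^*)=\ell/t^*$. If $t^*<1$, then $\ell\le t^*\varphi(\omega,1)\le t^*(1+\ell)$. As $\ell\ge\ln2$, we always have $t^*\ge2/5$, and so $M\ge\varphi(2,2/5)>1$. Let $m:=\max\{2,\lceil t^*\rceil\}$. Then $t^*\le m\le5t^*$, and hence $M\le\varphi(\omega,m)\le5M$. We claim that
\begin{equation}\label{eq:kM}
M/24\le\ln\kappa(\cG,\Delta)\le10M.
\end{equation}

For the upper bound, let $r:=\max\{\Ram(\omega,m),\lceil\exp M\rceil\}$. Every member of $\cG$ is $(r,m)$-dispersed, and $r^m\ge\Delta$. So $\kappa(\cG,\Delta)\le r$, and $\ln r\le10M$ by \eqref{eq:ram}.

For the lower bound, let $r:=\lfloor\exp(M/24)\rfloor$. It suffices to show that $\kappa(\cG,\Delta)>r$, and we may assume that $r\ge2$. By \eqref{eq:ram}, there is a graph $F$ on $r$ vertices with no $\omega$-clique and with
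\[
1\le\alpha(F)<m\le5t^*<\log_r\Delta.
\]
In particular, $r<\Delta$. Add isolated vertices to $F$ until it has $\Delta$ vertices, and then add an apex. The resulting graph lies in $\cG$, has maximum degree $\Delta$, and is not $(r,\lceil\log_r\Delta\rceil)$-dispersed. This proves \eqref{eq:kM}.

It remains to compare $M$ with $\Lambda=\Lambda(\omega,\Delta)$. If $\omega^2\le\ell$, then $a:=t^*/\omega\ge1$ and $\ell/\omega^2=a(1+\ln a)\in[a,a^2]$. So $M=\omega(1+\ln a)\in[\Lambda/2,\Lambda]$. If $\omega^2\ge\ell$, then $a:=\omega/t^*\ge1$ and $\omega^2/\ell=a^2/(1+\ln a)\in[a,a^2]$. So $M=\sqrt{\ell(1+\ln a)}\in[\Lambda/\sqrt2,\Lambda]$.

\paragraph{Part 2.} A $\chi$-colourable graph is $(\chi m,m)$-dispersed for every $m$. Taking $m=\lceil\log_2\Delta\rceil$ gives $\kappa(\cG,\Delta)\le\chi\lceil\log_2\Delta\rceil$. For the lower bound, take a clique of size $\chi$ and attach leaves to one vertex until its degree is $\Delta$. This graph has $\kappa\ge\chi$, because for $\chi\ge3$ it is not $(\chi-1,2)$-dispersed. It also has $\kappa^2\ge\kappa\ln\kappa\ge\ell$. Hence $\kappa^3\ge\chi\ell$. For $\chi=2$ the graph is a star, so the same bounds hold for forests.

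\paragraph{Part 3.} For the upper bound, apply Theorem \ref{th:struc} with $m=\lceil\ell\rceil$ and $r=m^{\omega-1}$. Then $K=O(m^{\omega-1})$.

For the lower bound, let $t:=\lfloor\ell/(\ln\ell)^2\rfloor$. Take a graph $F$ with no $\omega$-clique and $\alpha(F)<t$, on $s=\Ram(\omega,t)-1$ vertices. We have $s=\ell^{\,\omega-1+o(1)}$, trivially for $\omega=2$ and by \cite{Br} for $\omega\ge3$. In particular, $s<\Delta$ for large $\Delta$. Apply Lemma \ref{lem:hub} with $D=\Delta$. The first term in the minimum is at least $(\max\{\frac12,\omega-2\}-o(1))\ln\ell$. The second is at least $(1-o(1))(\ln\ell)^2$. \qed

\subsection{Proof of Theorem \ref{th:policy}}

\paragraph{Part 1.} The function $e^*$ is continuous by Assumption \ref{as:risk}, so $\mu_\iota$ is well defined. A profile that contains the epidemic in state $h$ also contains it in state $l$. Hence, for either attitude, the government's value at the posterior $\mu$ is
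\[
v(\mu)=\begin{cases}0,&\mu<\mu_l,\\ 1-\mu,&\mu_l\le\mu<\mu_h,\\ 1,&\mu\ge\mu_h.\end{cases}
\]
This is identically zero if $\mu_l=\infty$. Otherwise, let $\hat v$ interpolate $v$ linearly between consecutive points of $B$, and let $\hat v=v$ on $[\max B,1]$. The stated policy attains $\hat v(\mu_0)$. By Jensen's inequality, it suffices to check that $\hat v$ is concave and $\hat v\ge v$.

This is immediate when $\mu_h=\infty$ or $\mu_h=0$. In the remaining part of the second case, $\mu_l>0$ and $\hat v(\mu)=\min\{\mu/\mu_h,1\}$. On $[\mu_l,\mu_h)$ we then have $1-\mu\le1-\mu_l\le\mu_l/\mu_h\le\hat v(\mu)$.

In the third case, $\mu_l<\mu_h$. The successive slopes of $\hat v$ are $(1-\mu_l)/\mu_l$, then $\mu_l/(\mu_h-\mu_l)$, then $0$, where the first is absent if $\mu_l=0$. They are non-increasing because $(1-\mu_l)\mu_h>\mu_l$. On $[\mu_l,\mu_h)$ the function $\hat v$ is non-decreasing and $v$ is decreasing, so $\hat v\ge v$.

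\paragraph{Part 2.} The signal $h$ is sent with probability $\mu_0/\bar\mu$, and always in state $h$. It induces the unilateral effort $e^*(\bar\mu)$. By Theorem \ref{th:tight}, this is at least $\tau^{\rm o}_h(G)$, so some equilibrium contains the epidemic in both states.

\paragraph{Part 3.} Every posterior has $e^*(\mu)\le e^*(1)$. On the network given by Theorem \ref{th:tight}(1), this is less than $\tau^{\rm o}_l$. So every equilibrium has $R>1$ in both states. \qed

\end{document}
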